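# When Privacy and Fairness Conflict: Optimal Rates for Multi-class Demographic Parity under Distribution Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent work suggests that differential privacy adds almost nothing to the cost of demographic parity when the population is fixed. We determine what happens when the population changes. A learner classifies a stream of individuals, must be $\varepsilon$-differentially private, and must keep the groups within $B$ decisions of parity on every time window. The population moves by $v$ per arrival in total variation, on average. We show that the optimal excess risk, measured against the best fair classifier for each round, is
$$\frac1B\Big(1+\min\Big\{\frac1\varepsilon,\ \frac{\sqrt v}{\varepsilon^{3/2}}\Big\}\Big),$$
up to logarithmic factors in the second term, for a fixed number of classes and groups. Privacy is therefore free when the drift is below about $\varepsilon^3$, and it multiplies the cost of fairness by $1/\varepsilon$ when the drift exceeds $\varepsilon$. Our algorithm publishes all its classifiers under pure differential privacy, does not know $v$, and tolerates populations that react to it. The lower bound holds for oblivious drift, even if only each single prediction has to be approximately private.

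**Keywords.** Multi-class classification, Demographic parity, Continual privacy, Distribution drift, Minimax rates.

## 1 Introduction

A classifier used for lending or hiring serves a population that changes, and it may be audited on any period of its operation. Keeping it fair requires updating it from the records of the people it has just served. Each update can disclose something about them.

**Fairness.** Demographic parity asks that predictions have the same law in every sensitive group. The best classifier with this property shifts the class scores by Lagrange multipliers, which can be estimated from unlabeled data (Denis et al., 2024). Without privacy, drift is no obstacle: it suffices to make the multipliers proportional to the imbalance accumulated so far.

**Privacy.** Differential privacy (Dwork et al., 2006) limits how quickly a learner can respond. About $1/\varepsilon$ records must change before its behavior toward anyone else can change appreciably. For a fixed population this delay is paid once. Under drift it may be paid repeatedly.

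**Integrating Fairness & Privacy.** Several works exhibit conflicts between the two requirements (Bagdasaryan et al., 2019; Cummings et al., 2019; Sanyal et al., 2022). Say, Denis and Pinot (2025) argue for compatibility. For their post-processing method DP2DP they state an unfairness bound of order $\log N/\sqrt N$ from $N$ i.i.d. points, close to the non-private rate. They do not bound the risk. A constant classifier is both fair and private, so the question behind this debate is how much *accuracy* the two requirements cost together.

**Our contributions.** We answer this question for a learner that must remain fair at all times. Let $T$ be the horizon and let $1/\varepsilon\ll B\ll\sqrt T$. Up to logarithmic factors, there are three regimes.

| Drift per arrival | Optimal excess risk | Effect of privacy |
|---|---|---|
| $v\le\varepsilon^3$ | $1/B$ | none |
| $\varepsilon^3\le v\le\varepsilon$ | $\sqrt v/(B\varepsilon^{3/2})$ | grows with the drift |
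| $v\ge\varepsilon$ | $1/(B\varepsilon)$ | a factor $1/\varepsilon$ |

The upper bound (Theorem 5.1) holds for any number of classes and groups, and its leading term has no logarithm. The lower bound (Theorem 6.1) already holds for two balanced groups. The additional cost requires fairness, privacy and drift together, and it disappears if any one of them is removed. In the last regime, the product of excess risk, parity tolerance and privacy budget is bounded below by a constant.

**Closely Related Work.** Jagielski et al. (2019), Mangold et al. (2023), Say et al. (2025) and Xue and Yu (2026) study privacy and fairness for a fixed distribution. Chzhen et al. (2021) study online group fairness without privacy. We know of no earlier rate for private fair classification under drift.

Several of our tools are borrowed. Prices proportional to accumulated violations come from queueing and online allocation (Neely, 2010; Balseiro et al., 2023). Hsu et al. (2014) drive public prices with the private counters of Dwork et al. (2010) and Chan et al. (2011); see also Huang and Zhu (2018). Our baseline, Proposition 5.1, combines these ideas. Our main algorithm takes proximal steps (Rockafellar, 1976) and computes them by private recursive regularization (Allen-Zhu, 2018; Feldman et al., 2020; Arora et al., 2023). The lower bound draws on the adverse selection model of Glosten and Milgrom (1985). It is related in spirit to the losses of private market makers found by Cummings et al. (2016).

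## 2 Preliminary on Fairness & Privacy

There are $K\ge2$ classes and $M\ge2$ groups. A record is a pair $z=(x,s)\in\mathcal X\times[M]$, and a classifier maps records to the simplex $\Delta_K$. At each round $t\in[T]$, the learner publishes a classifier $g_t$. An individual $Z_t=(X_t,S_t)\sim P_t$ then arrives and receives $\hat Y_t\sim g_t(Z_t)$. The learner observes $Z_t$ and $\hat Y_t$.

The law $P_t$ may depend on the past and on $g_t$. The population $(P_t)$ is *oblivious* if it is deterministic. It has *drift at most $v$* if, almost surely,
$$\sum_{t<T}\mathrm{TV}(P_t,P_{t+1})\le vT .$$
The group proportions $\pi_s=P_t(S=s)>0$ are public and constant. We write $\pi_{\min}=\min_s\pi_s$, $\omega_s=\pi_{\min}/\pi_s$, $d=MK$ and $\ell=\log(dT)$. Norms without a subscript are Euclidean, matrix norms are entrywise, and $c,C$ denote positive absolute constants. Throughout, $0<\varepsilon\le1$.

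**Demographic parity constraint.** A classifier $g$ is *fair for $P$* if $\mathbb E_P[g(Z)\mid S=s]$ does not depend on $s$. For an interval $I\subseteq[T]$, let $N_s(I)$ count the arrivals from group $s$, and let $N_{s,k}(I)$ count those who receive class $k$. The *parity deficit* of $I$ is
$$\mathcal D(I)=\max_{s,s',k}\Big|\,\omega_s\Big(N_{s,k}(I)-\frac{N_s(I)}K\Big)-\omega_{s'}\Big(N_{s',k}(I)-\frac{N_{s'}(I)}K\Big)\Big| .$$
The centering removes fluctuations in the number of arrivals, which no learner controls. If the groups appear in their nominal proportions, $\mathcal D(I)/(\pi_{\min}|I|)$ is exactly the usual empirical unfairness on $I$.

**Definition 2.1.** A learner is *$B$-fair* if $\mathbb E\max_I\mathcal D(I)\le B$ for every population.

This also controls unfairness at the population level. Let $\nu_{t,s}=\mathbb E_{P_t}[g_t(Z)\mid S=s]$. By Lemma A.1, a $B$-fair learner satisfies, for every interval $I$,
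$$\mathbb E\max_{s,s'}\Big\|\frac1{|I|}\sum_{t\in I}(\nu_{t,s}-\nu_{t,s'})\Big\|_\infty\le\frac{B+\sqrt{2|I|}}{\pi_{\min}|I|}.\tag{1}$$

**Accuracy.** We are given public scores $p(z)\in[0,1]^K$. Let $R_t(g)=1-\mathbb E_{P_t}\langle p(Z),g(Z)\rangle$, and let $R_t^*$ be its infimum over classifiers that are fair for $P_t$. The *excess risk* is
$$\mathcal E=\frac1T\,\mathbb E\sum_{t=1}^T\big(R_t(g_t)-R_t^*\big).$$
The benchmark knows $P_t$ and changes at every round. When $p$ gives the true class probabilities, $R_t$ is the misclassification risk. Otherwise, the excess misclassification risk differs from $\mathcal E$ by at most twice the average $\ell_\infty$ error of the scores.

**Differential privacy.** We prove the upper bound under a strong notion and the lower bound under a weak one.

**Definition 2.2.** Consider any two streams that differ only in record $i$.

- A learner is *$\varepsilon$-private* if the two laws of $\big(g_1,\dots,g_T,(\hat Y_t)_{t\ne i}\big)$ give every event probabilities within a factor $e^\varepsilon$.
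- It has *$(\varepsilon,\delta)$-private predictions* if, for each $t>i$, the two laws $\mu,\mu'$ of $\hat Y_t$ alone satisfy $\mu(E)\le e^\varepsilon\mu'(E)+\delta$ for all $E$.

The first notion implies the second, which follows Dwork and Feldman (2018).

## 3 PACE: Private Anticipatory Count Equalization

We keep the two-phase structure of DP2DP.

**Phase 1.** Any private method, run on separate labeled data, produces the scores $p$. We assume nothing about them. In particular, their distribution may have atoms.

**Phase 2.** For each group define the linear map $A_s:\mathbb R^K\to\mathbb R^{M\times K}$ by
$$A_sq=\omega_s\Big(e_s-\frac{\mathbf 1}M\Big)\Big(q-\frac{\langle q,\mathbf 1\rangle}K\mathbf 1\Big)^{\!\top}.$$
The imbalance of round $t$ is $a_t=A_{S_t}e_{\hat Y_t}$, and the cumulative imbalance is $c_t=\sum_{i\le t}a_i$. A *price* $y\in\mathbb R^{M\times K}$ defines the classifier
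$$g_y(x,s)=\Pi_{\Delta_K}\big(p(x,s)/\eta-A_s^*y\big),\qquad \eta=\frac{4M}{\pi_{\min}B},$$
where $\Pi_{\Delta_K}$ is the Euclidean projection. This is a smoothed argmax of shifted scores. Its expected imbalance on a record $z=(x,s)$ is $\varphi_y(z)=A_sg_y(z)$. At round $t$ we publish $g_{y_t}$.

**i) Private counts.** Let $L=\lfloor\log_2T\rfloor+1$. Whenever a dyadic interval ends, release its sum of the $a_t$, with independent Laplace noise of scale $16L/\varepsilon$ in each entry. Adding at most $L$ of these releases gives an estimate $\tilde c_t$ of $c_t$. Set $\tilde c_0=0$.

The *reactive rule* uses $y_t=\tilde c_{t-1}$. Its price is off by about $1/\varepsilon$ at every round, and its risk bound pays for this error even when the population is fixed.

**ii) Anticipating the counts.** Suppose that a price $y$ is held on a block of rounds $(t_0,t_1]$. Lemma A.2 bounds the excess risk in terms of the block's *cost*
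$$\|y-c_{t_1}\|^2-\|y-c_{t_0}\|^2 .\tag{2}$$
The price should therefore predict the counts at the *end* of the block. An error of $1/\varepsilon$ then costs $1/\varepsilon^2$ once per block, which is harmless for blocks of length $1/\varepsilon^2$.

For a block of planned length $n$, we use the window $W$ of the last $\kappa n$ records and seek an approximate zero of
$$G(y)=y-\tilde c_{t_0}-\frac1\kappa\sum_{i\in W}\varphi_y(Z_i).$$
The procedure **Solve** sets $G_0=G$. For $j=0,\dots,L$ it computes
$$x_j=\text{the zero of }G_j,\qquad y^{(j)}=x_j+2^{-j}\xi_j,\qquad G_{j+1}(y)=G_j(y)+2^j(y-y^{(j)}),$$
and it returns $y^{(L)}$. Each $\xi_j$ has fresh independent Laplace entries of scale $8\sqrt d(L+1)/\varepsilon$.

**iii) Restarting.** Drift makes the prediction stale. We compare the private counts with their predicted path, and restart with short blocks when the two separate. For a large absolute constant $C_0$, let $r$ be the smallest power of two above $C_0d\ell^3/\varepsilon$, and set
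$$\kappa=\lceil C_0d\ell\rceil,\qquad \tau=2\sqrt\kappa\,r,\qquad \Lambda=\kappa\tau .$$

> **Algorithm 1 (PACE).** Run successive epochs until round $T$.
>
> An epoch begins with a *ramp*: $2\kappa$ blocks of planned length $r$, then $2\kappa$ of length $2r$, and so on by doubling up to $r^2/2$. All later blocks of the epoch have planned length $r^2$.
>
> For a block of planned length $n$ that starts after round $t_0$:
>
> 1. If $n=r$, set $y=\tilde c_{t_0}$. Otherwise obtain $y$ from Solve.
> 2. If $\|y-\tilde c_{t_0}\|>3\Lambda$, raise an *alarm*.
> 3. For $i=1,\dots,n$, serve round $t_0+i$ with $g_y$. Raise an *alarm* if $\big\|\tilde c_{t_0+i}-\tilde c_{t_0}-\frac in(y-\tilde c_{t_0})\big\|>\tau$.
> 4. A block that finishes without an alarm is *complete*. A complete block with $\|y-\tilde c_{t_0}\|>\Lambda$ is a *long move*.
>
> An alarm or a long move ends the epoch immediately.

## 4 Privacy guarantees

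**Theorem 4.1.** *PACE and the reactive rule are $\varepsilon$-private.*

*Proof sketch.* Given all noisy releases, a record affects only its own increment and the calls to Solve that read it. It lies in at most $L$ dyadic intervals and $2\kappa$ windows. Appendix B adds up the privacy losses. ∎

**Discussion.** The guarantee covers every published classifier, every restart time and the decisions given to all other individuals. It is the same for all groups, whatever their size.

## 5 Fairness and accuracy guarantees

Set
$$\psi(\varepsilon,v)=\min\{1/\varepsilon,\ \sqrt v/\varepsilon^{3/2}\},\qquad Q=d^5\ell^8 .$$

**Theorem 5.1.** *Suppose that $\min\{B,\sqrt T\}\ge CQ/(\pi_{\min}\varepsilon)$. Then PACE is $B$-fair. For every $v\ge0$ and every population with drift at most $v$,*
$$\mathcal E\le\frac{CM}{\pi_{\min}B}\big(1+Q\,\psi(\varepsilon,v)\big).$$

*Proof sketch.* The alarms keep the price close to the counts, and this forces the deficit to stay bounded. For accuracy we add up the costs (2). A block of length $r^2$ with little drift costs $O(1)$ per round. A long move has negative cost and pays for the ramp of its epoch. An alarm can occur only if the planned length times the recent drift exceeds $r$. By Cauchy–Schwarz this happens at most about $T\sqrt{v/r}$ times, at a cost of about $r^2$ each. The full proof is in Appendix C. ∎

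When the drift is fast, the reactive rule is already near-optimal, and it depends only logarithmically on $K$.

**Proposition 5.1.** *If $B\ge CM(1/\pi_{\min}+\ell^2/\varepsilon)$, the reactive rule is $B$-fair and has $\mathcal E\le CM\ell^2/(\pi_{\min}B\varepsilon)$ for every population. The non-private rule $y_t=c_{t-1}$ is $B$-fair for $B\ge16M/\pi_{\min}$, and it has $\mathcal E\le4M/(\pi_{\min}B)$ for every population.*

Taking $v=0$, $T=N$ and $B=\sqrt N$ in Theorem 5.1 and (1) gives a result for i.i.d. data.

**Corollary 5.1.** *Given $N$ i.i.d. records with $\sqrt N\ge CQ/(\pi_{\min}\varepsilon)$, the classifier $\bar g=N^{-1}\sum_tg_t$ is $\varepsilon$-differentially private. Its expected unfairness is at most $3/(\pi_{\min}\sqrt N)$, and its expected excess risk is at most $CM/(\pi_{\min}\sqrt N)$.*

**Discussion.** For $v\le\varepsilon^3/Q^2$, PACE matches the non-private bound up to an absolute constant. Corollary 5.1 supports the thesis of Say et al. (2025), with $\delta=0$, no logarithm in the rate, and a risk guarantee. Unlike DP2DP, it uses a randomized classifier and known group proportions.

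## 6 A matching lower bound

**Theorem 6.1.** *Consider two groups of proportion $1/2$, any $K\ge2$, and $\mathcal X=[-1/2,1/2]$. There are scores $p$ with values in $\Delta_K$ for which the following holds. Let $\delta\le\varepsilon$, $v\ge0$, $B\ge1/\varepsilon$ and $T\ge CB^2$. For every $B$-fair learner with $(\varepsilon,\delta)$-private predictions, some oblivious population with drift at most $v$ gives*
$$\mathcal E\ge\frac cB\big(1+\psi(\varepsilon,v)\big).$$

*Proof sketch.* A fraction $f$ of the population lies within about $h$ of the fair threshold. The threshold performs a skewed martingale, which rises twice as often as it falls. During $1/(f\varepsilon)$ rounds, a private learner cannot tell whether it has moved. Acting as if it had not produces an imbalance whose mean has a constant sign. Correcting that imbalance costs about $fh$ per round.

The martingale property limits what the learner can gain from its tolerance $B$, and the loss dominates for $h\approx1/(\varepsilon B)$. The drift is about $f^2\varepsilon$, so we take $f\approx\min\{1,\sqrt{v/\varepsilon}\}$. The full proof is in Appendix D. ∎

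**Discussion.** The scores in this construction may be taken to be the true class probabilities, so the conflict does not come from estimation error or from a rare group. Without fairness, the plug-in classifier uses no data and has $\mathcal E\le0$. Without privacy, or without drift, $\mathcal E=O(1/B)$ is achievable.

## 7 Perspectives

The term $\psi$ is determined only up to the factor $Q$. We have not optimized this factor, and the sharp dependence on $K$, $M$ and $\log T$ remains open. It would also be useful to let the group proportions drift. Finally, Lemma A.3 relies on access to the sensitive attribute and on the form of demographic parity. A substitute for it is the main step needed to treat equalized odds or the unawareness setting.

# APPENDIX

## ORGANIZATION OF THE APPENDIX

Appendix A proves the auxiliary lemmas. Appendices B and C establish the privacy, fairness and accuracy guarantees. Appendix D proves the lower bound.

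## A TECHNICAL LEMMAS

Let $\mathcal F_{t-1}$ contain everything determined before $Z_t$ is drawn, including $g_t$ and $P_t$. Write $\Phi_t(y)=\mathbb E_{P_t}\varphi_y(Z)$. For a learner that uses prices, $\mathbb E[a_t\mid\mathcal F_{t-1}]=\Phi_t(y_t)$.

Each $A_s$ has operator norm at most $1$. For $q\in\Delta_K$ we have $\|A_sq\|\le1$ and $\|A_sq\|_1\le4$. Euclidean projections are monotone and $1$-Lipschitz, so $y\mapsto-\varphi_y(z)$ and $-\Phi_t$ are monotone and $1$-Lipschitz. Moreover,
$$\|\Phi_t(y)-\Phi_{t'}(y)\|\le2\,\mathrm{TV}(P_t,P_{t'}).$$

We use two standard facts. First, a Lipschitz and $\mu$-strongly monotone map $F$ on $\mathbb R^d$ has a unique zero and satisfies $\mu\|y-y'\|\le\|F(y)-F(y')\|$. Second, a sum of $n$ martingale differences in $\mathbb R^d$, each of norm at most $2$, has norm at least $x$ with probability at most $2e^{-x^2/(8n)}$ (Pinelis, 1994, Theorem 3.5).

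**Lemma A.1.** *If $g$ is fair for $P_t$, then $\mathbb E_{P_t}A_Sg(Z)=0$. Every $B$-fair learner satisfies (1).*

*Proof.* If $\nu_s$ is the law of the prediction in group $s$, then
$$\mathbb E_{P_t}A_Sg(Z)=\pi_{\min}\sum_s(e_s-\mathbf 1/M)(\nu_s-\mathbf 1/K)^\top .$$
This vanishes when the $\nu_s$ agree. In general, its row $s$ minus its row $s'$ equals $\pi_{\min}(\nu_s-\nu_{s'})$.

Similarly, $\mathcal D(I)$ is the largest $\ell_\infty$ distance between two rows of $\sum_{t\in I}a_t$. The martingale sum $\sum_{t\in I}(a_t-\mathbb E[a_t\mid\mathcal F_{t-1}])$ has expected norm at most $\sqrt{|I|}$. Any two of its entries differ by at most $\sqrt2$ times its norm, which gives (1). ∎

**Lemma A.2 (Risk).** *For any predictable integrable prices,*
$$T\mathcal E\le\frac{\eta T}2-\eta\,\mathbb E\sum_t\langle y_t,a_t\rangle .$$
*If the prices are constant on blocks and $H$ is the sum of the costs (2), then $T\mathcal E\le\frac\eta2(T+\mathbb EH)$.*

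*Proof.* The vector $g_y(z)$ maximizes $\langle p(z),q\rangle/\eta-\langle y,A_sq\rangle-\|q\|^2/2$ over $q\in\Delta_K$. Compare it with $g(z)$ for a fair $g$, integrate, and use Lemma A.1. This gives
$$R_t(g_y)-R_t(g)\le\eta/2-\eta\langle y,\Phi_t(y)\rangle ,$$
and the first claim follows. On a block,
$$-2\langle y,c_{t_1}-c_{t_0}\rangle=\|y-c_{t_1}\|^2-\|y-c_{t_0}\|^2-\big(\|c_{t_1}\|^2-\|c_{t_0}\|^2\big).$$
Summing over blocks gives $-2\sum_t\langle y_t,a_t\rangle=H-\|c_T\|^2\le H$. ∎

**Lemma A.3 (Confinement).** *Let $E=\max_t\|y_t-c_{t-1}\|_\infty$. Almost surely,*
$$\max_I\mathcal D(I)\le B/2+8M(1/\pi_{\min}+E).$$

*Proof.* The projection of a vector $w$ on $\Delta_K$ has entries $(w_k-\theta)_+\le1$ for some $\theta$. Hence class $k$ has positive probability only if $w_l-w_k\le1$ for all $l$. If an individual of group $s$ receives $k$ at round $t$, then
$$\langle y_t,A_s(e_k-e_l)\rangle\le1/\eta+1\quad\text{for all }l.$$

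Fix $k\ne l$. Let $D_s=\omega_s(N_{s,k}-N_{s,l})$, counted up to round $t-1$, and let $\bar D$ be the unweighted mean of the $D_s$. Then
$$\langle c_{t-1},A_s(e_k-e_l)\rangle=\omega_s(D_s-\bar D),\qquad\|A_s(e_k-e_l)\|_1\le4\omega_s .$$
Put $\gamma=(1/\eta+1)/\pi_{\min}+4E$. Since $\omega_s\ge\pi_{\min}$, the quantity $D_s$ can increase only when $D_s\le\bar D+\gamma$. Exchanging $k$ and $l$, it can decrease only when $D_s\ge\bar D-\gamma$. Each round changes at most one $D_s$, by at most $1$.

Let $\Gamma=\max_sD_s-\min_sD_s$. The mean $\bar D$ is at distance at least $\Gamma/M$ from both extremes. So $\Gamma$ cannot increase when $\Gamma\ge M(\gamma+1)$, and therefore $\Gamma\le M(\gamma+2)$ at all times.

Averaging $D_s-D_{s'}$ over $l$ bounds the deficit of every initial segment by $M(\gamma+2)$. Any interval is a difference of two initial segments, so $\mathcal D(I)\le2M(\gamma+2)$. Substituting the value of $\eta$ finishes the proof. ∎

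**Lemma A.4 (Solve).** *If $\|\xi_j\|\le\zeta$ for all $j$, the output $y$ of Solve satisfies $\|G(y)\|\le(2L+1)\zeta$.*

*Proof.* The map $G_j$ is $2^j$-strongly monotone, and $G_{j+1}(x_j)=-\xi_j$. Hence $\|x_{j+1}-x_j\|\le2^{-j-1}\zeta$, and so $\|x_L-x_j\|\le2^{-j}\zeta$. Since $G_L(x_L)=0$,
$$\|G(x_L)\|=\Big\|\sum_{j<L}2^j(x_L-y^{(j)})\Big\|\le2L\zeta .$$
The map $G$ is $(n+1)$-Lipschitz, and $n+1\le T+1\le2^L$ whenever Solve is called. Passing from $x_L$ to $y^{(L)}$ therefore adds at most $\zeta$. ∎

For the analysis of PACE we assume the hypothesis of Theorem 5.1. We choose $C_0$ first and $C$ afterwards, so that
$$\kappa\ge64,\qquad \Lambda^2\le T,\qquad \log_2r\le\kappa/32 .\tag{3}$$
Let $\Xi=\max_t\|\tilde c_t-c_t\|$ and $\Xi_\infty=\max_t\|\tilde c_t-c_t\|_\infty$.

**Lemma A.5 (Good event).** *We always have $\mathbb E\,\Xi_\infty\le C\ell^2/\varepsilon$ and $\mathbb E\,\Xi^4\le r^4$. For PACE, there is an event $\mathcal G$ of probability at least $1-T^{-2}$ on which:*

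- *(G1) $\Xi\le r$.*
- *(G2) Every output $y$ of Solve satisfies $\|G(y)\|\le r$.*
- *(G3) $\big\|\sum_{t\in I}(\varphi_y(Z_t)-\Phi_t(y))\big\|\le\sqrt{\kappa|I|}$ for all intervals $I$ and all $\|y\|\le4T$.*
- *(G4) $\big\|\sum_{t\in I}(a_t-\Phi_t(y_t))\big\|\le\sqrt{\kappa|I|}$ for all intervals $I$.*

*Proof.* A Laplace variable $\zeta$ of scale $b=16L/\varepsilon$ has $\mathbb Ee^{\zeta/(2b)}=4/3\le e$. Chernoff's bound and a union bound give
$$\mathbb P\big(\Xi_\infty>2b(L+\log(2dT)+x)\big)\le e^{-x}.$$
Together with $\Xi\le\sqrt d\,\Xi_\infty$, this yields the moment bounds and (G1).

Solve is called at most $T$ times. With probability at least $1-T^{-2}/4$, all its noise vectors have norm at most $Cd\ell^2/\varepsilon$. Lemma A.4 then gives (G2).

For (G3), take a $1/T$-net of the ball, of size at most $(3T)^{2d}$. By the martingale inequality, the bound $\frac12\sqrt{\kappa|I|}$ holds for all net points and intervals, except with probability at most $2T^2(3T)^{2d}e^{-\kappa/32}$. The sums are $2T$-Lipschitz in $y$, so leaving the net adds at most $2\le\frac12\sqrt{\kappa|I|}$. The same argument without a net gives (G4).

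For $C_0$ large, each of the four failure probabilities is at most $T^{-2}/4$. ∎

## B DETAILS ON THE PRIVACY ANALYSIS

A call to Solve for planned length $n$ is preceded, in its epoch, by $2\kappa$ complete blocks of length $n/2$. Its window therefore meets only blocks of length $n/2$ or $n$ from that epoch. Within an epoch, calls with the same $n$ are $n$ rounds apart. Consequently,
$$\text{each record lies in at most }2\kappa\text{ windows.}\tag{4}$$

*Proof of Theorem 4.1.* Take two streams that differ in record $i$. Write $\hat Y_t$ as a function of $z_t$, $y_t$ and an independent uniform variable, and condition on all these uniform variables.

Call *transcript* the sequence of all noisy dyadic sums and all vectors $y^{(j)}$. Each entry is a function of the stream and of the earlier entries, plus fresh Laplace noise. The prices, blocks and windows are functions of the transcript. The density of a transcript is thus a product of Laplace densities. We compare these products for the two streams at the same transcript.

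Only the increment $a_i$ differs, by at most $8$ in $\ell_1$. It enters at most $L$ dyadic sums. These contribute at most $8L\cdot\varepsilon/(16L)=\varepsilon/2$ to the logarithm of the density ratio.

In a call whose window contains $i$, the two versions of $G_j$ differ uniformly by at most $2/\kappa$. By strong monotonicity, their zeros differ by at most $2^{1-j}\sqrt d/\kappa$ in $\ell_1$. The release $y^{(j)}$ thus contributes at most $\varepsilon/(4\kappa(L+1))$. By (4), all calls together contribute at most $\varepsilon/2$.

The published classifiers and $(\hat Y_t)_{t\ne i}$ are the same function of the transcript for both streams. Averaging over the uniform variables finishes the proof. For the reactive rule, only the dyadic sums appear. ∎

## C FAIRNESS AND ACCURACY PROOFS

### C.1 Proof of Proposition 5.1

Fairness follows from Lemmas A.3 and A.5. Next,
$$-\sum_t\langle c_{t-1},a_t\rangle=\frac12\Big(\sum_t\|a_t\|^2-\|c_T\|^2\Big)\le\frac T2,\qquad|\langle\tilde c_{t-1}-c_{t-1},a_t\rangle|\le4\,\Xi_\infty .$$
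Lemma A.2 gives $\mathcal E\le\eta(1+4\,\mathbb E\,\Xi_\infty)$. The non-private rule is the case $\Xi_\infty=0$. ∎

### C.2 Quiet blocks

The *span* of a block $b$ that calls Solve is the union of its window and the rounds it actually serves. Let $n_b$ be its planned length. Let $V_b$ be the sum of $\mathrm{TV}(P_t,P_{t+1})$ over consecutive rounds of its span. The block is *quiet* if $n_bV_b\le r$. Blocks of planned length $r$ are quiet by convention.

**Lemma C.1.** *The number $J$ of blocks that are not quiet is at most $3T\min\{1/r,\sqrt{\kappa v/r}\}$.*

*Proof.* All sums are over blocks that call Solve. Each such block immediately follows a complete block of at least half its planned length. Hence $\sum_bn_b\le2T$, and $J\le2T/r$. By (4), $\sum_bV_b\le(2\kappa+1)vT$. Cauchy–Schwarz gives
$$J\le\sum_b\sqrt{n_bV_b/r}\le T\sqrt{6\kappa v/r}.\qquad∎$$

**Lemma C.2.** *On $\mathcal G$, a quiet block raises no alarm. If a quiet block $b=(t_0,t_1]$ calls Solve and is complete, then*
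$$\|y-c_{t_1}\|\le7r+\|m_b\|,\qquad\text{where } m_b=\sum_{t\in b}(a_t-\Phi_t(y_t)).$$

*Proof.* If $n=r$, then $y=\tilde c_{t_0}$ and $\|\tilde c_{t_0+i}-\tilde c_{t_0}\|\le3r\le\tau$, so there is no alarm. Assume $n>r$, and write $\Phi=\Phi_{t_0}$.

*The price is an approximate fixed point.* By (G1), (G2) and (3), $\|y\|\le T+n+2r\le4T$, so (G3) applies to $y$. The window has $\kappa n$ records, and $n\le r^2$. Hence
$$\|y-\tilde c_{t_0}-n\Phi(y)\|\le r+\sqrt n+2nV_b\le4r.\tag{5}$$

*There is no alarm in step 3.* For each round $t_0+i$ that is served, (G1) and (G4) give
$$\|\tilde c_{t_0+i}-\tilde c_{t_0}-i\Phi(y)\|\le2r+\sqrt\kappa\,r+2nV_b\le(4+\sqrt\kappa)r.\tag{6}$$
By (5) and (6), the quantity tested in step 3 is at most $(8+\sqrt\kappa)r\le\tau$.

*There is no alarm in step 2.* Let the preceding block have price $y'$, starting time $t_0'$ and length $n'\in\{n/2,n\}$. It is complete and is not a long move, so
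$$\|\tilde c_{t_0}-y'\|\le\tau,\qquad\|\tilde c_{t_0}-\tilde c_{t_0'}\|\le\Lambda+\tau .$$
It lies inside the current window, so the argument for (6) gives $\|\tilde c_{t_0}-\tilde c_{t_0'}-n'\Phi(y')\|\le\tau$. Therefore $n\|\Phi(y')\|\le2\Lambda+4\tau$.

The map $\mathrm{Id}-n\Phi$ is $1$-strongly monotone. With (5), this yields
$$\|y-y'\|\le\|y-n\Phi(y)-\tilde c_{t_0}\|+\|\tilde c_{t_0}-y'\|+n\|\Phi(y')\|\le2\Lambda+6\tau .$$
Thus $\|y-\tilde c_{t_0}\|\le2\Lambda+7\tau\le3\Lambda$.

*The final error.* For a complete block, $\|c_{t_1}-c_{t_0}-n\Phi(y)\|\le\|m_b\|+2r$. Combining this with (5) and (G1) gives the claimed bound. ∎

### C.3 Proof of Theorem 5.1

**Fairness.** The two tests ensure that $\|y_t-\tilde c_{t-1}\|\le3\Lambda+\tau$ at every round. Hence, always,
$$\max\{\|y_t-c_{t-1}\|,\ \|y_t-c_t\|\}\le3\Lambda+\tau+1+\Xi .\tag{7}$$
The right side is at most $4\Lambda$ on $\mathcal G$, and its $L^4$ norm is at most $4\Lambda$. By Lemma A.3,
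$$\mathbb E\max_I\mathcal D(I)\le B/2+8M(1/\pi_{\min}+4\Lambda)\le B,$$
where the last step uses $\Lambda=O(d^{5/2}\ell^{9/2}/\varepsilon)$ and the hypothesis on $B$.

**Accuracy.** We bound the total cost $H$ on $\mathcal G$. A complete block has $\|y-c_{t_1}\|\le\tau+r\le2\tau$. We split the blocks into four kinds.

1. *Long moves.* Each costs at most $4\tau^2-(\Lambda-r)^2\le-\Lambda^2/4$.
2. *Other complete blocks in a ramp.* An epoch has at most $2\kappa\log_2r$ of them. By (3), their total cost is at most $8\kappa\tau^2\log_2r\le\Lambda^2/4$.
3. *Other complete quiet blocks.* These have length $n=r^2$. By Lemma C.2, each costs at most $98n+2\|m_b\|^2$.
4. *All remaining blocks.* By Lemma C.2, each is either not quiet or cut short by the horizon. There are at most $J+1$ of them, and each costs at most $16\Lambda^2$ by (7).

In an epoch that ends with a long move, the blocks of kinds 1 and 2 have nonpositive total cost. Every other epoch ends with an alarm or at the horizon, so there are at most $J+1$ such epochs. Therefore, on $\mathcal G$,
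$$H\le98T+2\sum_b\|m_b\|^2+17\Lambda^2(J+1),$$
where the sum runs over all blocks.

Whether round $t$ starts a new block is $\mathcal F_{t-1}$-measurable. The cross terms in $\sum_b\|m_b\|^2$ thus have mean zero, and
$$\mathbb E\sum_b\|m_b\|^2=\sum_t\mathbb E\|a_t-\Phi_t(y_t)\|^2\le T .$$

A block that serves no round costs nothing, and there are at most $T$ other blocks. By (7) and Cauchy–Schwarz,
$$\mathbb E[H\mathbf 1_{\mathcal G^c}]\le16\Lambda^2T\,\mathbb P(\mathcal G^c)^{1/2}\le16\Lambda^2 .$$

Now use Lemma C.1 and $\Lambda^2=4\kappa^3r^2\le T$:
$$\frac{\mathbb EH}T\le C\Big(1+\min\{\kappa^3r,\ \kappa^{7/2}r^{3/2}\sqrt v\}\Big)\le C\big(1+Q\,\psi(\varepsilon,v)\big).$$
Lemma A.2 concludes the proof. ∎

## D PROOF OF THE LOWER BOUND

### D.1 Reduction

Label the groups $\pm1$, and let $S$ be uniform and independent of $X$. Set
$$p_1(x,s)=\tfrac12+sx,\qquad p_2(x,s)=\tfrac12-sx,\qquad p_k=0\ \text{ for }k>2 .$$
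Define $u_t=S_t(\mathbf 1\{\hat Y_t=1\}-\mathbf 1\{\hat Y_t=2\})\in[-1,1]$. Then $p_{\hat Y_t}(Z_t)\le\frac12+X_tu_t$. Also $|\sum_{t\in I}u_t|\le2\mathcal D(I)$, so
$$\mathbb E\Big|\sum_{t\in I}u_t\Big|\le2B\quad\text{for every interval }I.\tag{8}$$

Call $\theta$ a *balanced median* of $P$ if $P(X>\theta)=P(X<\theta)$. Consider the classifier with $u=\operatorname{sign}(X-\theta)$, which uses a fair coin when $X=\theta$. It gives classes 1 and 2 probability $1/2$ in each group, so it is fair. Its accuracy is $\frac12+\mathbb E|X-\theta|$.

If $\vartheta_t$ is a balanced median of $P_t$, it follows that
$$\mathbb E\sum_{t\in I}(R_t(g_t)-R_t^*)\ge\mathbb E\sum_{t\in I}w_t-\mathbb E\sum_{t\in I}\vartheta_tu_t,\tag{9}$$
where
$$w_t=|X_t-\vartheta_t|-(X_t-\vartheta_t)u_t\ge0 .$$

We may draw the population at random, independently of the learner, provided every realization has drift at most $v$. Inequalities (8) and (9) still hold after averaging. A lower bound on the average excess risk then holds for some oblivious population.

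### D.2 The term $1/B$

Let $X$ be uniform on $\{\pm\frac12\}$ at all times, and take $\vartheta_t=0$. Then $w_t=\frac12|2X_t-u_t|$. On an interval of length $n=\lceil48B^2\rceil$, Khintchine's inequality gives $\mathbb E|\sum2X_t|\ge\sqrt{n/3}\ge4B$. With (8), we get $\mathbb E\sum w_t\ge B$ on that interval. Summing over $\lfloor T/n\rfloor$ disjoint intervals proves $\mathcal E\ge c/B$.

### D.3 The term $\psi/B$

Let $f=\min\{1,\sqrt{v/(24\varepsilon)}\}$, so that $f/\varepsilon\ge\psi(\varepsilon,v)/5$. If $f<\varepsilon$, Section D.2 already proves the theorem. Assume $f\ge\varepsilon$, and set
$$n=\Big\lceil\frac1{24\varepsilon f}\Big\rceil,\qquad \mu=fn,\qquad h=\frac{\mu}{2^{16}B},\qquad m=\Big\lfloor\frac1{128h^2}\Big\rfloor .$$
Then $1/(24\varepsilon)\le\mu\le2B$, so $h\le1/16$ and $m\ge1/(256h^2)$.

**The population.** An *episode* consists of $m$ blocks of $n$ rounds, and starts from $\theta_0=0$. Block $i$ is *live* if $|\theta_{i-1}|\le1/8$.

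Each arrival is *passive* with probability $1-f$, in which case $X$ is uniform on $\{\pm\frac12\}$. Otherwise it is *active*, and is either *high*, with $X=\theta_{i-1}+h$, or *low*, with $X=\theta_{i-1}-2h$. Each live block draws one of three types, using fresh randomness.

| Type | Probability | Active arrivals | $\theta_i-\theta_{i-1}$ |
|---|---|---|---|
| up | $1/3$ | all high | $h$ |
| down | $1/6$ | all low | $-2h$ |
| mixed | $1/2$ | high or low with equal probability | $0$ |

A block that is not live is mixed. In every case $|\theta_i|\le1/4$, and $\theta_i$ is a balanced median of the law of block $i$. We take $\vartheta_t=\theta_i$ on that block.

The sequence $(\theta_i)$ is a martingale whose increments have variance at most $h^2$. By Kolmogorov's inequality, all $m$ blocks are live with probability at least $1-64mh^2\ge1/2$.

**Step 1: the tolerance is worth at most $B/2$.** For $t$ in block $i$, the variable $u_t$ depends only on the population and records up to that block and on the learner's randomness. Hence $\mathbb E[\theta_iu_t]=\mathbb E[\theta_mu_t]$. Summing over the episode and using (8),
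$$\mathbb E\sum_t\vartheta_tu_t=\mathbb E\Big[\theta_m\sum_tu_t\Big]\le B/2.\tag{10}$$

**Step 2: accurate private decisions create imbalance.** Fix $t$ in block $i$, and let $\sigma_t=\operatorname{sign}(X_t-\theta_{i-1})\in\{\pm1\}$. From the table,
$$\mathbb E\sigma_t=\tfrac f6\,\mathbb P(\text{block }i\text{ is live})\ge f/12 .$$
Also $\sigma_t-u_t\le(1-u_t)\mathbf 1\{\sigma_t=1\}$. The event $\{\sigma_t=1\}$ splits into three parts:

- $E_{\rm pas}$: the arrival is passive and $X_t=\frac12$;
- $E_{\rm mix}$: the block is mixed and the arrival is high;
- $E_{\rm up}$: the block is up and the arrival is high.

On the first two parts, $w_t\ge h(1-u_t)$. Hence
$$\mathbb E\big[(1-u_t)\mathbf 1_{E_{\rm pas}\cup E_{\rm mix}}\big]\le\mathbb Ew_t/h.\tag{11}$$

The third part is controlled by privacy. Condition on the population and records before block $i$, and suppose the block is live. Then $E_{\rm up}$ has probability $f/3$, and $E_{\rm mix}$ has probability $f/4$.

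Couple the streams up to round $t$ under these two events. Record $t$ is the same in both. An earlier record of the block differs only if it is low in the mixed stream. The expected number of differences is at most $f(n-1)/2\le1/(48\varepsilon)$.

Changing one earlier record moves the law of $\hat Y_t$ by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation. Since $1-u_t\in[0,2]$, its conditional means under the two events differ by at most $2\cdot3\varepsilon/(48\varepsilon)=1/8$. Therefore
$$\mathbb E\big[(1-u_t)\mathbf 1_{E_{\rm up}}\big]\le\tfrac43\,\mathbb E\big[(1-u_t)\mathbf 1_{E_{\rm mix}}\big]+f/24 .$$
Together with (11) and the bound on $\mathbb E\sigma_t$, this gives
$$\mathbb Eu_t\ge f/24-3\,\mathbb Ew_t/h.\tag{12}$$

**Step 3: each episode loses at least $B$.** Sum (12) over the episode and use (8). This yields $\mathbb E\sum_tw_t\ge h(m\mu/72-B)$. By (9) and (10), the expected total excess risk of the episode is at least
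$$\frac{hm\mu}{72}-B\ \ge\ \frac{\mu}{18432\,h}-B\ \ge\ B .$$

**Step 4: repetition.** An episode has length
$$mn\le\frac{2^{25}B^2}{f\mu}\le\frac{2^{30}\varepsilon B^2}f\le2^{30}B^2\le T .$$
Run $\lfloor T/(mn)\rfloor$ independent episodes. On any remaining rounds, use the mixed law with $\theta=0$, whose contribution is nonnegative by (9).

The law changes only at the end of a block, and by at most $f$ in total variation. The total drift is therefore at most $fT/n\le24f^2\varepsilon T\le vT$. Finally,
$$\mathcal E\ge\frac B{2mn}\ge\frac{cf}{\varepsilon B}\ge\frac{c\,\psi(\varepsilon,v)}{5B}.$$
Choosing the worse of this population and the one in Section D.2 proves Theorem 6.1. ∎
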